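# A Log-Lipschitz Threshold for the Direct Parallel-in-Time Quasi-Boundary Value Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-boundary value method of Jiang, Liu and Wang recovers the spatial factor of a heat source $f(x)q(t)$ by diagonalizing a backward Euler time matrix $B_q$. A free parameter $\alpha$ in its first row serves to keep the eigenvectors well conditioned. We ask how rough a positive profile $q$ can be before neither $\alpha$ nor any other first row can do so. Consider $n$ uniform time steps and the class of profiles with a concave modulus of continuity $\omega$. We prove that polynomial conditioning is attainable throughout the class if and only if $\omega(s)=O(s\ln(1/s))$, and that most admissible $\alpha$ then attain it. If $\omega(s)/(s\ln(1/s))\to\infty$, then, with the final time and $q(0)$ normalized to one, the best condition number for the worst profile is $\exp((\gamma_*+o(1))\,n\,\omega(1/n))$, where $\gamma_*=0.3133\ldots$ is explicit. A Baire generic profile reaches this rate along infinitely many meshes. For Lipschitz profiles, a fixed noise level and the usual regularization parameters, the bound known for constant $q$ holds for all but a vanishing fraction of the admissible $\alpha$.

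**Keywords:** inverse source problem, quasi-boundary value method, parallel-in-time, diagonalization, condition number, log-Lipschitz continuity

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $q$ be a known positive continuous function on $[0,T]$, called the *profile*. We consider the recovery of $f\in L^2(\Omega)$ in
$$
\begin{cases}
u_t-\Delta u=f(x)q(t) & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=\phi,\quad u(\cdot,T)=g & \text{in }\Omega,
\end{cases}\tag{1}
$$
from $\phi$ and a measurement $g_\delta$ with $\|g-g_\delta\|_2\le\delta$. This problem is ill-posed. Quasi-boundary value methods regularize it by adding to the final condition a small multiple of $f$ [19] or of $-\Delta f$ [18]. Fast implementations have used matrix exponentials [2] and, for fractional models, preconditioned Krylov iterations [10].

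Parallel-in-time (PinT) solvers based on diagonalization go back to Maday and Rønquist [13]. Their roundoff bounds are proportional to the condition number of the eigenvector matrix $V$ of the time matrix, so one aims at polynomial growth in the number $n$ of steps [5, 12]. Jiang, Liu and Wang [11] designed such a solver for (1). Their parameterized quasi-boundary value method (PQBVM) has a regularization parameter $\beta$ and a design parameter $\alpha$. For $q\equiv1$, $\tau=T/n$, $c=\beta/\tau^2>1$ and $\alpha=\alpha_*:=1/\tau+\tau/\beta$, they proved $\kappa_1(V)=O(cn)$. They tested one smooth variable profile and left its analysis open. We know of no published bound for variable $q$.

A small perturbation can give any matrix polynomially conditioned eigenvectors. The perturbation may be Gaussian [1], sparse and random [15], or built deterministically from rank-one updates [6]; see also [8]. These results alter many entries. The parameter $\alpha$ alters one entry, and a redesign of the final condition alters one row.

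In this paper we ask for which classes of profiles this limited freedom is enough. Normalize $T=q(0)=1$, let $q$ have a concave modulus of continuity $\omega$, and put $\Lambda_n=n\,\omega(1/n)$. Let $x_*=1.6783\ldots$ be the positive root of $e^x=2(1+x)$, and define
$$
\gamma_*=\frac{x_*}{2(1+x_*)}=0.3133\ldots\tag{2}
$$
For every $\eta>0$, most admissible $\alpha$ give a condition number of at most $n^{O(1)}e^{(\gamma_*+\eta)\Lambda_n}$. If $\Lambda_n\to\infty$, then for a generic profile there are infinitely many $n$ at which every first row gives at least $n^{-1}e^{(\gamma_*-\eta)\Lambda_n}$. Thus log-Lipschitz continuity is the exact threshold for polynomial conditioning. Beyond it, the single parameter $\alpha$ already achieves the best worst-case exponent. Allowing diagonal blocks of bounded size in the PQBVM does not move the threshold.

Several ingredients have precedents. Our use of Crofton's formula follows the treatment of Spijker's lemma in [17]. The sign pattern in our extremal profiles is that of the extremal power series with multiple zeros in [3, 16]. Testing coefficients against a polynomial to bound multiplicities is a standard device [4]. Log-Lipschitz continuity in time is also the threshold for finite loss of derivatives in wave equations [7, 9], although we use nothing from that theory.

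Section 2 recalls the method. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and the threshold. Section 5 gives examples, and Section 6 concludes.

## 2. The quasi-boundary value method and its PinT implementation

### 2.1. The finite difference scheme

The PQBVM replaces the final condition in (1) by $u(\cdot,T)+\beta(\alpha f-\Delta f)=g_\delta$. With backward Euler steps, a discrete Laplacian $\Delta_x$ and $q_k=q(k\tau)$, the unknowns $(f,u^1,\dots,u^n)$ solve a system with matrix $B_q\otimes I_x-I_t\otimes\Delta_x$, where
$$
B_q=\begin{bmatrix}
\alpha&0&\cdots&0&1/\beta\\
-q_1&1/\tau&&&\\
-q_2&-1/\tau&1/\tau&&\\
\vdots&&\ddots&\ddots&\\
-q_n&&&-1/\tau&1/\tau
\end{bmatrix}.\tag{3}
$$
Rows and columns are numbered $0,\dots,n$. Conjugating $TB_q$ by $\operatorname{diag}(Tq(0),1,\dots,1)$ gives a matrix of the same form with profile $q(Tt)/q(0)$. We therefore take $T=q(0)=1$ and $\tau=1/n$.

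The parameters are called *admissible* if
$$
\tau^2\le\beta\le1,\qquad \alpha\in\mathcal I:=[0,\min\{2/\tau,1/\beta\}].\tag{4}
$$
With $a=\tau\alpha$ and $c=\beta/\tau^2$, this gives $0\le a\le2$, $1\le c\le n^2$ and $ca\le n$. Note that $\mathcal I\supset[0,1]$. The choice $\alpha=\alpha_*$, $\beta=\tau\delta^{1/2}$ of [11] is admissible when $\tau^2\le\delta\le1/4$.

### 2.2. The direct solver and its condition number

If $B_q=V\operatorname{diag}(\lambda_j)V^{-1}$, the solver applies $V^{-1}$ in time, solves $n+1$ independent systems with matrices $\lambda_jI_x-\Delta_x$, and applies $V$. Write $\kappa_1(V)=\|V\|_1\|V^{-1}\|_1$. For a square matrix $B$, let $\kappa(B)$ be the infimum of $\kappa_1(V)$ over its eigenvector matrices, with $\kappa(B)=\infty$ if $B$ is not diagonalizable. The best attainable condition number is
$$
K_n(q)=\inf\{\kappa(\widetilde B):\ \widetilde B\in\mathbb C^{(n+1)\times(n+1)}\text{ agrees with }B_q\text{ in rows }1,\dots,n\}.
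$$
This infimum covers all $\alpha$ and $\beta$. It also covers every side condition that prescribes $-\Delta_xf+r_0f+\sum_k r_ku^k$ with scalars $r_k$.

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,1]$ that vanishes exactly at $0$. We use the class
$$
\mathcal Q_\omega=\{q\in C[0,1]:\ q(0)=1,\ q\ge\tfrac12,\ |q(t)-q(s)|\le\omega(|t-s|)\}.
$$
The bound $\frac12$ may be replaced by any number in $(0,1]$. The class is compact in the uniform norm. A subset is *residual* if it contains a countable intersection of dense open sets; it is then dense by Baire's theorem. Throughout,
$$
M=1+\omega(1),\qquad \varepsilon=\omega(1/n),\qquad \Lambda_n=n\varepsilon.
$$

**Remark 2.1.** Moving $\alpha$ within an interval does not harm the regularization rates of [11, 18]. Let $\mu_l$ be the Dirichlet eigenvalues of $-\Delta$, and let $k_l=\int_0^1q(t)e^{-\mu_l(1-t)}dt\ge(1-e^{-\mu_1})/(2\mu_l)$. Before discretization, the $l$-th coefficient of the error in $f$ is
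$$
\frac{(g_\delta-g)_l-\beta(\alpha+\mu_l)f_l}{k_l+\beta(\alpha+\mu_l)}.
$$
For $f$ in the domain of $\Delta^2$, the error is therefore $O\big(\delta/(\alpha\beta+\sqrt\beta)+\alpha\beta+\beta\big)$. This is $O(\delta^{1/2})$ for $\beta=\tau\delta^{1/2}$, $\alpha\in[n,2n]$. It is $O(\delta^{2/3})$ for $\beta=\delta^{2/3}$, $\alpha\in[0,1]$.

## 3. The diagonalization of $B_q$ and upper bounds for the condition number

In this section $q\in\mathcal Q_\omega$ and the parameters are admissible. The constants $C$, and the meaning of "$n$ large", depend only on $\omega$ and, where it appears, on $\eta$.

Put $z=1-\tau\lambda$ and $d_k=q_{k+1}-q_k$. Then $|d_k|\le\varepsilon$ and $|q_1-1|\le\varepsilon$. Define
$$
Q_k(z)=\sum_{i=1}^kq_iz^{i-1},\qquad D_k(z)=q_1+\sum_{i=1}^{k-1}d_iz^i,\qquad Q=Q_n,\qquad D=D_n,
$$
$$
P(z)=Q(z)+cz^n(z-1+a),\qquad p(z)=q_n+c(1-z)(1-z-a).
$$
Summation by parts gives
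$$
(1-z)Q_k=D_k-q_kz^k,\qquad (1-z)P=D-z^np.\tag{5}
$$
Note that $D$ does not depend on $\alpha$, and that $|p(z)|\le M+4c$ for $|z|\le1$.

**Lemma 3.1.** *Every root $z$ of $P$ satisfies $0<|z|\le M+1$. The number $(1-z)/\tau$ is an eigenvalue of $B_q$, with right and left eigenvectors*
$$
v_0=n,\quad v_k=z^{-k}Q_k(z);\qquad w_0=-\beta nz^n,\quad w_k=z^{k-1}\qquad(1\le k\le n).
$$
*The matrix $B_q$ is diagonalizable if and only if the roots $z_1,\dots,z_{n+1}$ of $P$ are simple. In that case*
$$
\kappa(B_q)\le\sum_jS(z_j),\qquad S(z):=\frac{\|v\|_1\|w\|_\infty}{|P'(z)|}.\tag{6}
$$

*Proof.* We have $P(0)=q_1\ne0$. With $v_0=n$, the equation $B_qv=\lambda v$ reads
$$
zv_1=q_1,\qquad zv_k=v_{k-1}+q_k\quad(2\le k\le n),\qquad v_n=c(1-z-a).\tag{7}
$$
The first $n$ equations give the formula for $v$, and the last is $P(z)=0$. If $|z|\ge2$, then $|1-z-a|\le|v_n|\le M$, so $|z|\le M+1$. The formula for $w$ follows by substitution.

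Since $\sum_kQ_k=nQ-zQ'$, at a root we have
$$
w^{\mathsf T}v=-cz^n+nQ(z)/z-Q'(z)=-P'(z).
$$
The eigenspace is one-dimensional, because $v_0$ determines $v$. At a multiple root, $w$ therefore annihilates every right eigenvector, and $B_q$ is not diagonalizable. If the roots are simple, take the vectors $v/\|v\|_1$ as the columns of $V$. The rows of $V^{-1}$ are then $-\|v\|_1w^{\mathsf T}/P'(z)$, which gives (6). ∎

Let $\Gamma$ be the set of all roots of $P$ as $\alpha$ ranges over $\mathcal I$. The next lemma converts an integral over $\alpha$ into an arc length.

**Lemma 3.2.** *The roots of $P$ are simple for all but finitely many $\alpha$. For every Borel function $\Phi\ge0$,*
$$
\int_{\mathcal I}\sum_j\frac{\Phi(z_j)}{|P'(z_j)|}\,d\alpha=\frac1{\beta n}\int_\Gamma\Phi(z)\,|z|^{-n}\,|dz|.\tag{8}
$$
*The part of $\Gamma$ in any disc of radius $r$ has length at most $\pi(2n+1)r$.*

*Proof.* The equation $P(z)=0$ says that $a=F(z):=1-z-Q(z)/(cz^n)$. Multiple roots occur only when $a$ is one of the finitely many critical values of $F$. Elsewhere $dz_j/d\alpha=-\beta nz_j^n/P'(z_j)$. Each point of $\Gamma$ belongs to exactly one $\alpha$, so (8) is a change of variables.

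The set $\Gamma$ lies on the real algebraic curve
$$
\operatorname{Im}\big[(cz^n(1-z)-Q(z))\,\bar z^{\,n}\big]=0,
$$
which has degree $2n+1$. Almost every line thus meets $\Gamma$ at most $2n+1$ times. By the Cauchy–Crofton formula [14], the length of a plane curve is half the integral, over $(\varphi,t)\in[0,\pi)\times\mathbb R$, of its number of intersections with the line $x\cos\varphi+y\sin\varphi=t$. The lines meeting a disc of radius $r$ have measure $2\pi r$. ∎

The factor $|z|^{-n}$ in (8) can be very large. We will show that $\Gamma$ is then very short. The constant $\gamma_*$ enters through four polynomials.

**Lemma 3.3.** *For $m\in\{1,2,3,6\}$ there are real polynomials $\psi_m$ of degree $m$, with $\psi_m(0)=1$, such that the numbers $\nu_m=\int_0^\infty|\psi_m(x)|e^{-x}dx$ satisfy*
$$
1>\nu_1>\nu_2>\nu_3>\nu_6,\qquad \max\{\tfrac12\nu_1,\ \tfrac23\nu_2,\ \tfrac56\nu_3,\ \nu_6\}=\gamma_*.
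$$

*Proof.* Apply the identity $\int_x^\infty\psi(t)e^{-t}dt=e^{-x}\sum_j\psi^{(j)}(x)$ between consecutive zeros. This gives
$$
\begin{aligned}
\psi_1&=1-x/x_*, & \nu_1&=1-(1-2e^{-x_*})/x_*=2\gamma_*,\\
\psi_2&=(1-x)(1-x/3), & \nu_2&=(1+8e^{-3})/3=0.4660\ldots,\\
\psi_3&=(1-x)(1-x/2)(1-x/4), & \nu_3&=(1+e^{-1}-2e^{-2}+22e^{-4})/4=0.3750\ldots
\end{aligned}
$$
Let $\psi_6$ be the square of the mean of the Laguerre polynomials of degrees $0,1,2,3$. These are orthonormal for the weight $e^{-x}$ and equal $1$ at $0$, so $\nu_6=1/4$. Finally, $\frac23\nu_2<0.311$ and $\frac56\nu_3<0.3126$, while $\gamma_*>0.3132$. ∎

**Lemma 3.4.** *Let $m\in\{1,2,3,6\}$, let $0<\eta\le1$, and let $n$ be large. Suppose that $|z|=e^{-h}$ with $(\nu_m+\eta)\varepsilon\le h\le1$. Let $\rho$ be the distance from $z$ to the zeros of $D$, with $\rho=\infty$ if there are none. Then*
$$
\min\{\rho,1\}\le Cn\,|D(z)|^{1/m}.
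$$

*Proof.* We may assume $\rho>0$. Let $\Theta=z\,d/dz$ and regard $h$ as a constant. Then
$$
\psi_m(h\Theta)D(z)=q_1+\sum_{k=1}^{n-1}d_k\,\psi_m(kh)\,z^k.
$$
The function $|\psi_m(x)|e^{-x}$ has bounded variation on $[0,\infty)$, so $\sum_{k\ge1}|\psi_m(kh)|e^{-kh}\le\nu_m/h+C$. For large $n$ it follows that
$$
|\psi_m(h\Theta)D(z)|\ge1-\frac{\nu_m}{\nu_m+\eta}-C\varepsilon\ge\frac\eta4.
$$
On the other hand, factoring $D$ gives $|D^{(i)}(z)|\le(n/\rho)^i|D(z)|$. Since $h\le1$ and $|z|\le1$, we get
$$
|\psi_m(h\Theta)D(z)|\le C\,\big(n/\min\{\rho,1\}\big)^m|D(z)|.
$$
Comparing the two bounds proves the lemma. ∎

We can now prove the general upper bound.

**Theorem 3.1.** *Let $\omega$ be a modulus and $0<\eta\le1$. For large $n$, every $q\in\mathcal Q_\omega$ and every $\beta\in[\tau^2,1]$,*
$$
\int_{\mathcal I}\kappa(B_q)\,d\alpha\le C\beta^{-1}n^9e^{(\gamma_*+\eta)\Lambda_n}.\tag{9}
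$$
*In particular, $\kappa(B_q)\le Cn^{12}e^{(\gamma_*+\eta)\Lambda_n}$ for all $\alpha\in\mathcal I$ outside a set of measure at most $1/n$.*

*Proof.* Let $z$ be a root. If $|z|\ge1$, then $|v_k|\le Mn$. If $|z|\le1$, run (7) backward from $|v_n|\le2c$ to get $|v_k|\le2c+Mn$. In both cases $\|v\|_1\le Cn^3$. Also $\|w\|_\infty\le n\max\{1,|z|^n\}$. By (6) and (8),
$$
\int_{\mathcal I}\kappa(B_q)\,d\alpha\le\frac{Cn^3}\beta\int_\Gamma\max\{1,|z|^{-n}\}\,|dz|.\tag{10}
$$
By Lemmas 3.1 and 3.2, $\Gamma$ has length at most $Cn$. This bounds the contribution of $|z|\ge1$ to the last integral.

On the rest of $\Gamma$, (5) gives
$$
|D(z)|\le Cn^2|z|^n.\tag{11}
$$
For $|z|\le e^{-1}$ we have $|D(z)|\ge1-2\varepsilon$, which contradicts (11) for large $n$. It remains to consider $|z|=e^{-h}$ with $0\le h\le1$. Cut this range at the multiples of $1/n$ and at the four points $(\nu_m+\eta)\varepsilon$. This gives at most $n+4$ annuli $h_1\le h\le h_2$, each with $h_2-h_1\le1/n$.

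If $h_2\le(\nu_6+\eta)\varepsilon$, the annulus contributes at most $Cne^{(\nu_6+\eta)\Lambda_n}$.

Otherwise, let $m$ be the smallest index with $h_1\ge(\nu_m+\eta)\varepsilon$, and put $r=Cn^3e^{-nh_1/m}$. If $r<1$, then (11) and Lemma 3.4 show that the discs of radius $r$ about the zeros of $D$ cover this part of $\Gamma$. If $r\ge1$, one disc of radius $r$ covers it. In either case its length is at most $Cn^2r$. Its contribution is therefore at most
$$
Cn^5e^{nh_1(1-1/m)}.
$$
For $m=1$ the exponent vanishes. For $m=2,3,6$, the minimality of $m$ gives $nh_1<(\nu_{m'}+\eta)\Lambda_n$ with $m'=1,2,3$, respectively. By Lemma 3.3, the exponent is at most $(\gamma_*+\eta)\Lambda_n$.

Summing over the annuli in (10) proves (9). The last assertion follows from Markov's inequality and $\beta\ge n^{-2}$. ∎

The powers of $n$ above are crude. For smoother profiles we recover the order that [11] obtains for $q\equiv1$.

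**Theorem 3.2.** *For each modulus $\omega$ there is a constant $C_0$ such that, for large $n$, every $q\in\mathcal Q_\omega$ and every $\beta\in[\tau^2,1]$,*
$$
\operatorname{meas}\{\alpha\in\mathcal I:\ \kappa(B_q)>C_0\,cn\}\le Ce^{17\Lambda_n}\,\frac{(n+1/\beta)\ln n}{c}.
$$

*Proof.* Assume $\varepsilon\le1/8$. Put $L=8\Lambda_n+\ln\big(64(6+4M)\big)$, and split the roots in (6) into two groups.

*Roots with $|z|^n\le e^{-L}$.* Here $|z|\le e^{-8\varepsilon}$, so $\sum_k|d_k||z|^k\le1/8$. Hence $|D_k(z)-1|\le1/4$ and $|zD'(z)|\le n/8$. We also have $z^np=D$ and $(p')^2=(ca)^2+4c(p-q_n)$. Thus
$$
|z^np'(z)|^2\le(6+4M)\,n^2|z|^n\le n^2/64.
$$
Differentiating (5) at the root now gives
$$
|z(1-z)P'(z)|=|zD'-nD-z^{n+1}p'|\ge n/2.
$$
The first identity in (5) gives $|1-z|\,\|v\|_1\le Cn|z|^{-n}$. Therefore $S(z)\le C\max\{|z|^{-n},\beta n\}$. Since $|z|^{-n}=|p/D|\le Cc$ and $\beta n\le c$, these roots contribute at most $Ccn$, for every $\alpha$.

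*Roots with $|z|^n>e^{-L}$.* Here $|z|^{-i}\le e^L$ for $0\le i\le n$. Hence $|v_k|\le Mne^L$ and, by (5), $|1-z||v_k|\le C(1+\Lambda_n)e^L$ for $k\ge1$. It follows that
$$
\|v\|_1\le\frac{C(1+\Lambda_n)e^Ln}{\tau+|1-z|},\qquad \|w\|_\infty\le(1+\beta n)e^L|z|^n.
$$
Applying Lemma 3.2 to the discs of radii $2^j\tau$ about $1$ gives
$$
\int_\Gamma\frac{|dz|}{\tau+|1-z|}\le Cn\ln n.
$$
Let $Y(\alpha)$ be the contribution of this group to (6). By (8),
$$
\int_{\mathcal I}Y\,d\alpha\le Ce^{17\Lambda_n}(n+1/\beta)\,n\ln n.
$$
Markov's inequality for the set $\{Y>cn\}$ finishes the proof. ∎

## 4. Lower bounds and the log-Lipschitz threshold

The obstruction is a double zero of $Q$ inside the unit disc. It produces an approximate Jordan chain on which the first row has no effect.

Let $\widetilde B$ agree with $B_q$ in rows $1,\dots,n$, and put $N=(1-z)I_t-\tau\widetilde B$. For a row vector $y$ with $y_0=0$,
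$$
(yN)_0=\tau\sum_{k=1}^nq_ky_k,\qquad (yN)_k=y_{k+1}-zy_k\quad(1\le k\le n),\tag{12}
$$
where $y_{n+1}:=0$. We measure row vectors in the maximum norm, so that $\|yX\|\le\|y\|\,\|X\|_1$ for every matrix $X$.

**Lemma 4.1.** *Let $q\in\mathcal Q_\omega$ and $n\ge\max\{3,M\}$. Suppose that $Q(z)=Q'(z)=0$ with $0<|z|<1$. Then, for all $\tilde q$ in a neighborhood of $q$,*
$$
K_n(\tilde q)\ge\frac1{2n}\,|z|^{-(n-1)/2}.
$$

*Proof.* Suppose that $V^{-1}NV=X$ is diagonal. Comparing entries gives $\|yVX\|^2\le\|yV\|\,\|yVX^2\|$. This yields the Landau-type inequality
$$
\|yN\|^2\le\kappa_1(V)^2\,\|y\|\,\|yN^2\|.\tag{13}
$$
Take $y_0=0$ and $y_k=(k-1)z^{k-2}$. By (12) and $Q'(z)=0$,
$$
yN=\big(0,\,1,\,z,\dots,z^{n-2},\,-(n-1)z^{n-1}\big).
$$
We may apply (12) again. Since $Q(z)=0$,
$$
yN^2=\big(-q_nz^{n-1},\,0,\dots,0,\,-nz^{n-1},\,(n-1)z^n\big).
$$
Thus $\|y\|\le n$, $\|yN\|\ge1$ and $\|yN^2\|\le n|z|^{n-1}$. By (13), $\kappa_1(V)\ge n^{-1}|z|^{-(n-1)/2}$.

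For a nearby profile $\tilde q$, adjust $y_1$ so that $\sum_k\tilde q_ky_k=0$. Then $y$, $yN$ and $yN^2$ remain independent of the first row and depend continuously on $\tilde q$. Half of the bound therefore persists in a neighborhood of $q$. ∎

The next lemma creates such zeros by a small zigzag near $t=0$.

**Lemma 4.2.** *For each $m\ge2$ there is $\xi_m>0$, with $\xi_2=2\gamma_*$, that has the following property. Suppose that $\Lambda_n\to\infty$, that $0<\xi<\xi_m$, and that $U\subset\mathcal Q_\omega$ is open and nonempty. Then for every sufficiently large $n$ there is $q\in U$ for which $Q$ has a zero of multiplicity at least $m$ at $z=-e^{-\xi\varepsilon}$.*

*Proof.* *The limiting system.* Cut $[0,\infty)$ at $x_*,2x_*,\dots,(m-1)x_*$ into intervals $J_1,\dots,J_m$, and set
$$
G_{ji}=\int_{J_i}x^je^{-x}dx\qquad(0\le j<m,\ 1\le i\le m).
$$
The matrix $G$ is invertible. Indeed, a real polynomial of degree less than $m$ whose weighted integral over each $J_i$ vanishes has $m$ zeros, and so is zero. Let $e_0=(1,0,\dots,0)^{\mathsf T}$, and define
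$$
\xi_m=1/\|G^{-1}e_0\|_\infty,\qquad \theta^\circ=-\xi G^{-1}e_0.
$$
Then $|\theta_i^\circ|<1$. The same argument with the weight $xe^{-x}$ shows that deleting row $0$ and any column of $G$ leaves an invertible matrix. Hence no $\theta_i^\circ$ vanishes, and we write $\sigma_i$ for its sign.

For $m=2$, the rows of $G$ are $(1-e^{-x_*},\,e^{-x_*})$ and $(\frac12,\frac12)$. This gives $\xi_2=1-2e^{-x_*}=2\gamma_*$.

*The profile.* Choose $\hat q\in U$. For a small fixed $t_0>0$, the function
$$
\bar q(t)=1+(1-t_0)\big(\hat q(\max\{t-t_0,0\})-1\big)
$$
lies in $U$, equals $1$ on $[0,t_0]$, and has modulus $(1-t_0)\omega$.

Put $h=\xi\varepsilon$, so that $h\to0$ and $nh\to\infty$. Given $\theta\in\mathbb R^m$, set $b_k=\sigma_i\theta_i$ whenever
$$
2\le k\le t_0n/2-1,\qquad kh\in J_i,\qquad (-1)^k=-\sigma_i,
$$
and set $b_k=0$ for all other $k$. Let $b(t)$ be the piecewise linear function with $b(k\tau)=b_k$. We take $q=\bar q+\varepsilon b$.

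*The multiple zero.* Let $R=(1-z)Q=D-q_nz^n$. For $0\le j<m$,
$$
\xi\,(h\Theta)^jR(z)=\xi\delta_{j0}+\xi\sum_{k=1}^{n-1}d_k(kh)^jz^k-\xi q_n(nh)^jz^n.\tag{14}
$$
Evaluate this at $z=-e^{-h}$. The last term tends to zero. The increments of $\bar q$ contribute at most $h\sum_{k\ge t_0n-1}(kh)^je^{-kh}$, which also tends to zero.

For $k\le t_0n/2$ and $kh\in J_i$ we have
$$
(b_{k+1}-b_k)\,z^k=\theta_ie^{-kh},
$$
apart from $O(m)$ indices at the ends of the intervals. For larger $k$ these increments vanish. By convergence of Riemann sums, the quantities (14) form the real affine function
$$
\xi e_0+o(1)+(G+o(1))\,\theta
$$
of $\theta$. For large $n$ it vanishes at some $\theta=\theta^\circ+o(1)$. Then $Q$ has the required zero, and $0\le b\le1$.

*Membership in $U$.* Clearly $q(0)=1$, $q\ge\frac12$ and $\|q-\bar q\|_\infty\le\varepsilon\to0$. It remains to check the modulus. Let $s<t$.

- If $t\le t_0$, then $|q(t)-q(s)|\le\varepsilon\min\{1,n(t-s)\}\le\omega(t-s)$, by concavity and monotonicity.
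- If $s\ge t_0/2$, then $q=\bar q$ at both points.
- Otherwise $t-s>t_0/2$. Then $|q(t)-q(s)|\le\varepsilon+(1-t_0)\omega(t-s)\le\omega(t-s)$ as soon as $\varepsilon\le t_0\,\omega(t_0/2)$.

Thus $q\in U$ for large $n$. ∎

**Theorem 4.1.** *Let $\omega$ be a modulus with $\Lambda_n\to\infty$. Then*
$$
\liminf_{n\to\infty}\ \sup_{q\in\mathcal Q_\omega}\frac{\ln(nK_n(q))}{\Lambda_n}\ge\gamma_*.
$$
*Moreover, for every infinite set $\mathcal N$ of positive integers, a residual set of $q\in\mathcal Q_\omega$ satisfies*
$$
\limsup_{n\in\mathcal N}\frac{\ln(nK_n(q))}{\Lambda_n}\ge\gamma_*.
$$

*Proof.* Fix an integer $j\ge4$, and choose $\xi$ with $\gamma_*-1/j<\xi/2<\gamma_*$. Let $U$ be open and nonempty. By Lemmas 4.1 and 4.2, for every sufficiently large $n$ there is a nonempty open subset of $U$ on which
$$
nK_n(q)\ge\tfrac12e^{\xi\varepsilon(n-1)/2}\ge e^{(\gamma_*-1/j)\Lambda_n}.\tag{15}
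$$
This proves the first assertion. It also shows that the profiles satisfying (15) for some $n\in\mathcal N$ with $n\ge j$ contain a dense open set. Intersecting these sets over $j$ proves the second assertion. ∎

Combining the two bounds gives the main result.

**Theorem 4.2.** *Let $\omega$ be a modulus.*

1. *Suppose that $\omega(s)=O(s\ln(1/s))$ as $s\to0$. Then there is $A$ such that, for large $n$, every $q\in\mathcal Q_\omega$ and every $\beta\in[\tau^2,1]$, we have $\kappa(B_q)\le n^A$ for all $\alpha\in\mathcal I$ outside a set of measure at most $1/n$.*
2. *Otherwise, for a residual set of $q\in\mathcal Q_\omega$, the sequence $K_n(q)$ is not $O(n^A)$ for any $A$.*
3. *If $\omega(s)/(s\ln(1/s))\to\infty$, then*
$$
\sup_{q\in\mathcal Q_\omega}K_n(q)=\exp\big((\gamma_*+o(1))\,n\,\omega(1/n)\big),
$$
*and $\limsup_n\Lambda_n^{-1}\ln K_n(q)=\gamma_*$ for a residual set of $q$.*

*Proof.* Since $\omega(s)/s$ is nonincreasing, $\Lambda_n$ is nondecreasing, and the hypothesis of part 1 is equivalent to $\Lambda_n=O(\ln n)$. Part 1 thus follows from Theorem 3.1.

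If that hypothesis fails, then $\Lambda_n\to\infty$, and $\Lambda_n/\ln n\to\infty$ along some infinite set $\mathcal N$. Theorem 4.1 gives part 2.

In part 3 we have $\ln n=o(\Lambda_n)$. Since $K_n(q)\le\kappa(B_q)$, Theorem 3.1 gives the upper bounds, and Theorem 4.1 gives the lower bounds. ∎

One might try to escape the obstruction by keeping close eigenvalues together in small blocks. Zeros of higher multiplicity rule this out.

**Theorem 4.3.** *Suppose that $\omega(s)$ is not $O(s\ln(1/s))$, and fix $\ell\ge1$. Let $K_{n,\ell}(q)$ be the infimum of $\kappa_1(V)$ over all admissible $\alpha,\beta$ and all $V$ for which $V^{-1}B_qV$ is block diagonal with blocks of size at most $\ell$. For a residual set of $q\in\mathcal Q_\omega$, the sequence $K_{n,\ell}(q)$ is not $O(n^A)$ for any $A$.*

*Proof.* Choose $\mathcal N$ along which $\Lambda_n/\ln n\to\infty$, and let $n\in\mathcal N$ be large. Take $q$ and $z$ from Lemma 4.2 with $m=\ell+1$ and $\xi=\xi_m/2$. Then $|z|\ge1/2$, and $|z|^n=e^{-\xi\Lambda_n}$ decays faster than any power of $n$. Constants may now depend on $\ell$.

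Let $N=(1-z)I_t-\tau B_q$. Admissibility gives $\|N\|_1\le Cn$. Put $y^{(-1)}=0$, and for $0\le i\le\ell$ put
$$
y_0^{(i)}=0,\qquad y_k^{(i)}=\binom{k-1}{i}z^{k-1-i}.
$$
By (12) and $Q^{(i)}(z)=0$, the vectors $y^{(i)}N$ and $y^{(i-1)}$ differ only in the last entry, and
$$
\|y^{(i)}N-y^{(i-1)}\|\le(2n)^\ell|z|^n.
$$
This inequality persists for nearby profiles, since only entry $0$ changes. The vectors $u_j=y^{(\ell)}N^j$ therefore satisfy
$$
\|u_j\|\le n^C\ \ (j\le\ell),\qquad \|u_\ell\|\ge\tfrac12,\qquad \|u_j\|\le n^C|z|^n\ \ (\ell<j\le2\ell).
$$

The projectors associated with the blocks commute with $N$, sum to $I_t$, and have norm at most $\kappa_1(V)$. One of them, say $E$, satisfies $\|u_\ell E\|\ge1/(4n)$. By the Cayley–Hamilton theorem, $\chi(N)E=0$ for a monic polynomial $\chi(x)=\sum_i\chi_ix^i$ of degree at most $\ell$. Multiplying on the left by $u_{\ell-j}$ gives $\sum_i\chi_iu_{\ell-j+i}E=0$. Hence
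$$
|\chi_j|\le n^C\kappa_1(V)\Big(|z|^n+\sum_{i<j}|\chi_i|\Big)\qquad(0\le j\le\ell).
$$
By induction,
$$
1\le\sum_j|\chi_j|\le\big(1+n^C\kappa_1(V)\big)^{\ell+1}|z|^n.
$$
Thus $K_{n,\ell}\ge n^{-C}\big(e^{\xi\Lambda_n/(\ell+1)}-1\big)$ in a neighborhood of $q$. The category argument of Theorem 4.1 finishes the proof. ∎

## 5. Examples

**Example 1 (Lipschitz profiles).** If $\omega(s)=Hs$, then $\Lambda_n=H$. This covers the profile $q(t)=e^{-t}+\ln(1+t)+t^2$ tested in [11]. Fix $0<\delta\le1/4$ and take $\beta=\tau\delta^{1/2}$. Theorem 3.2 gives
$$
\kappa(B_q)=O(\delta^{1/2}n^2)
$$
for all but a fraction $O(\ln n/(\delta n))$ of the admissible $\alpha\in[0,2n]$. For $\beta=\delta^{2/3}$, the bound $O(cn)$ holds outside a set of measure $O(\ln n/n)$. It therefore holds for most $\alpha\in[0,1]$, the range that gives the rate $\delta^{2/3}$ in Remark 2.1. Both statements extend to $\omega(s)=o(s\ln(1/s))$, with exceptional fractions at most $n^{-1+o(1)}$.

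**Example 2 (exceptional parameters occur).** No formula for $\alpha$ that ignores $q$ can guarantee diagonalizability for all smooth profiles once $\tau+\beta+\alpha\beta$ is small. This includes $\alpha_*$ with $\beta=\tau\delta^{1/2}$, for small $\tau$ and $\delta$.

To see this, let $z=e^{4\pi i/n}$. For $j=0,1$,
$$
(\tau\Theta)^j(\tau zP)(z)=\tau\sum_{k=1}^nq_k(k\tau)^je^{4\pi ik\tau}+O(\beta+\alpha\beta),\tag{16}
$$
where the last term does not depend on $q$. For $q^\circ(t)=4-3\cos2\pi t$, both integrals $\int_0^1q^\circ(t)\,t^je^{4\pi it}dt$ vanish. The first term in (16) is then $O(\tau)$. Now take
$$
q(t)=q^\circ(t)+t\big[(r_1+r_2t)\cos4\pi t+(r_3+r_4t)\sin4\pi t\big].
$$
Setting (16) to zero for $j=0,1$ gives four real linear equations for $r_1,\dots,r_4$. Their matrix converges to the Gram matrix, with weight $t$, of four independent functions. Hence there is a solution $r_i=O(\tau+\beta+\alpha\beta)$. The resulting profile depends on $n,\alpha,\beta$. It is analytic and lies in $\mathcal Q_\omega$ for $\omega(s)=20s$. By Lemma 3.1, $B_q$ is not diagonalizable.

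**Example 3 (log-Lipschitz profiles).** If $\omega(s)=Hs\ln(e/s)$, then $\Lambda_n=H(1+\ln n)$. Theorem 4.1 and (9) with $\beta=1$ give
$$
n^{\gamma_*H-1-o(1)}\le\sup_{q\in\mathcal Q_\omega}K_n(q)\le n^{\gamma_*H+9+o(1)}.
$$
The growth is polynomial, and its degree increases linearly with $H$.

**Example 4 (Hölder profiles).** If $\omega(s)=Hs^\vartheta$ with $0<\vartheta<1$, then Theorem 4.2 gives
$$
\sup_{q\in\mathcal Q_\omega}K_n(q)=\exp\big((\gamma_*+o(1))Hn^{1-\vartheta}\big).
$$
There are fixed profiles, arbitrarily close to $q\equiv1$ in the uniform norm, that reach this rate along infinitely many meshes. The regularization rates in Remark 2.1 still hold for them, so the loss is due to the diagonalization.

## 6. Conclusions

For positive profiles with a given concave modulus of continuity, the time matrix of the PQBVM can always be given polynomially conditioned eigenvectors exactly when the modulus is log-Lipschitz. In that case most admissible values of $\alpha$ suffice. When $n\,\omega(1/n)$ dominates $\ln n$, the worst-case exponent is $\gamma_*\,n\,\omega(1/n)$, and no other first row improves it.

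Our results concern condition numbers; we have not studied the roundoff error for particular data. For a fixed profile, the lower bounds hold along infinitely many meshes. It remains open whether one Hölder profile can be badly conditioned on all sufficiently fine meshes. The exact degree of growth in Example 3 is also open.
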